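# A Short Proof of the Error Bound and Diffusion Limit for LMS Tracking of a Slow Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract—** Yin and Krishnamurthy analyzed the least mean squares (LMS) algorithm with step size $\mu$ when the true parameter is a finite Markov chain with transition matrix $I+\varepsilon Q$, independent of the signals. We give short proofs of their mean-square error bound and their diffusion limit, under their mixing-type condition on the signals. The bound $O(\mu+\varepsilon/\mu)$ for large times follows by comparing all past estimates with the terminal value of the parameter and summing one inequality. It holds for bounded signals and, more generally, under a conditional moment bound. An example shows that unconditional moments do not suffice for unbounded martingale difference signals. The diffusion limit follows from a pathwise comparison. It requires $\varepsilon=o(\mu)$, convergence of the scaled initial error, and a functional central limit theorem for the noise over the observed time window.

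**Index Terms—** Adaptive filtering, diffusion approximation, Markovian parameter, mean-square error, summation by parts.

## I. INTRODUCTION

We study how closely the LMS algorithm follows a parameter that stays fixed for long periods and then jumps. Yin and Krishnamurthy [1] proved two principal theorems on this question. The first bounds the mean-square error by $O(\mu+\varepsilon/\mu)$ [1, Theorem 6]. The second shows that, for $\varepsilon=O(\mu^2)$, the error divided by $\sqrt\mu$ converges to a linear diffusion [1, Theorem 18]. We reprove both, along with the intermediate ordinary differential equation (ODE) limit [1, Theorem 13].

The proofs in [1] use the methods of Kushner and Yin [2]; see [3] for an earlier weak convergence analysis of adaptive filters. For the error bound, two perturbations are added to a Liapunov function, the drift of each is computed, and the perturbations are then removed. For the diffusion limit, the recursion is truncated, the truncated process is shown to be tight, its limit is identified through a martingale problem, and the truncation is lifted.

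The more recent treatments known to us do not give the same bound. Mitra's simple inductive analysis [4] concerns a fixed target and geometric mixing, and it loses a mixing-time factor of order $\log(1/\mu)$. The tracking bounds in [5] assume martingale difference gradient noise, and those in [6] assume deterministic coefficient matrices. For the present parameter, their drift terms have order $\varepsilon/\mu^2$.

Our starting point is to fix the time $n$ of interest and to follow $\hat\theta_k-\theta_n$ instead of $\hat\theta_k-\theta_k$. This sequence moves in steps of order $\mu$ even when the parameter jumps. A single interchange of sums then controls the correlation between signals and estimates, and the Markov chain enters only through a union bound.

*Main Results:* Under conditions (A1) and (A2) of Section II, we prove the following.

i) Under the conditional moment bound (A3), which is automatic for bounded signals, the mean-square error is at most $C[e^{-c\mu n}+\mu+\min(1,\varepsilon/\mu)]$. This holds for small $\mu$, every $n$, and every admissible $\varepsilon$ (Theorem 3).

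ii) If $\varepsilon=o(\mu)$ and the initial error converges weakly, the ODE limit holds (Theorem 7). If $\varepsilon=o(\mu)$, the scaled initial error converges weakly, and the noise satisfies the functional central limit theorem (A4), the diffusion limit holds (Theorem 8). Neither result needs (A3).

iii) The error bound is also asserted in [1], with the proof omitted, for martingale difference signals with only unconditional moment bounds. In that generality it fails (Example 12). This is why we impose (A3) on unbounded signals.

The proofs use no perturbed Liapunov function, expansion of transition probabilities, truncation, tightness criterion for the iterates, or generator calculation.

The individual devices have precedents. Measuring iterates against a fixed vector is standard in worst-case analyses of LMS [7]. Cutler, Drusvyatskiy, and Harchaoui compare past objectives with the terminal one when tracking minimum values [5]. Lemma 2 is summation by parts, and the same cancellation underlies Gordin's decomposition [8], the Poisson equation method [9], and the perturbations in [1], [2]. Transferring an invariance principle from the noise to a linear recursion is an idea found in Walk [10] and Berger [11]; see also [12]. Our contribution is the short argument obtained by combining these devices.

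Section II states the model, Section III proves the error bound, and Section IV proves the limit theorems. Sections V and VI contain examples and remarks. A prime denotes transposition. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the entrywise Euclidean inner product and norm, also on matrices. The letter $C$ denotes constants that may change between occurrences but do not depend on $\mu$, $\varepsilon$, or time.

## II. FORMULATION

The observations are
$$y_n=\varphi_n'\theta_n+e_n,\qquad n\ge0, \tag{1}$$
with regressor $\varphi_n\in\mathbb R^r$, parameter $\theta_n\in\mathbb R^r$, and noise $e_n\in\mathbb R$.

*Assumption on the Markov Chain:*

**(A1)** The process $\{\theta_n\}$ is a Markov chain on a fixed finite subset of $\mathbb R^r$ with transition matrix $I+\varepsilon Q$, where $Q=(q_{ij})$ is a fixed generator.

Any $\varepsilon$ that makes this matrix stochastic is admissible. With $q=\max_i|q_{ii}|$, each step is a jump with probability at most $q\varepsilon$. Hence
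$$P(\theta_k,\dots,\theta_n\text{ are not all equal})\le q\varepsilon(n-k). \tag{2}$$

*Adaptive Algorithm:* Starting from a fixed square-integrable $\hat\theta_0$, set
$$\hat\theta_{n+1}=\hat\theta_n+\mu\varphi_n(y_n-\varphi_n'\hat\theta_n),\qquad \tilde\theta_n=\hat\theta_n-\theta_n. \tag{3}$$

*Assumptions on the Signals:* Put $A_n=\varphi_n\varphi_n'$ and $\xi_n=\varphi_ne_n$. Let $\mathcal F_n$ be generated by $\hat\theta_0$, the signals $(\varphi_j,e_j)$ with $j<n$, and the **entire** path of the chain. Write $E_n$ for conditional expectation given $\mathcal F_n$.

**(A2)** The signals are independent of $(\hat\theta_0,\{\theta_n\})$. There are a symmetric positive definite matrix $B$ and a constant $K$ such that $\zeta_n=(\xi_n,\,B-A_n)$ satisfies, for all $m\le n$,
$$E|\zeta_n|^2\le K,\qquad \Big|\sum_{k=m}^nE_m\zeta_k\Big|\le K\quad\text{a.s.} \tag{4}$$

**(A3)** For all $n$, $E_n|\zeta_n|^2\le K$ a.s.

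We write $\lambda>0$ for the smallest eigenvalue of $B$.

*Remark 1:* By independence, including the future of the chain in $\mathcal F_n$ does not change conditional expectations of the signals. The two signal classes of [1] therefore fit into this framework as follows.

The first class consists of bounded signals for which the series $S_m=\sum_{k\ge m}E_m\zeta_k$ are uniformly bounded. We understand these series to converge in $L^1$, so that they can be conditioned term by term, as is done in [1]. The sum in (4) is then $S_m-E_mS_{n+1}$, and both (A2) and (A3) hold.

The second class consists of martingale difference signals, which we take to mean $E_n\zeta_n=0$, with bounded moments of order above four for $\varphi_n$ and above two for $\xi_n$. These signals satisfy (A2). They satisfy (A3) if, for instance, they are independent over time.

The copy of [1] used for this note lacked its displayed formulas. The hypotheses and rates attributed to it were reconstructed from its prose, from recollection, and from part of the account in [13, Sec. 4.3]. No proof below uses a result of [1].

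## III. MEAN-SQUARE ERROR BOUNDS

The following lemma says that the signals have little cumulative correlation with an adapted sequence that varies slowly.

*Lemma 2:* Assume (A2). For $m\le k\le n$, let $f_k$ be $\mathcal F_k$-measurable, with $E(|\zeta_k||f_i|)<\infty$ whenever $i\le k$. Put $f_{m-1}=0$. Then
$$\sum_{k=m}^nE\langle\zeta_k,f_k\rangle\le K\sum_{i=m}^nE|f_i-f_{i-1}|. \tag{5}$$

*Proof:* Write $f_k=\sum_{i=m}^k(f_i-f_{i-1})$, interchange the sums, and condition on $\mathcal F_i$. The left side becomes
$$\sum_{i=m}^nE\Big\langle\sum_{k=i}^nE_i\zeta_k,\ f_i-f_{i-1}\Big\rangle .$$
Now apply (4). ∎

*Theorem 3:* Under (A1)–(A3), there are $\mu_0>0$ and $C$ such that, for $0<\mu\le\mu_0$, every admissible $\varepsilon$, and every $n\ge0$,
$$E|\tilde\theta_n|^2\le C\Big[e^{-\lambda\mu n/2}+\mu+\min\Big(1,\frac\varepsilon\mu\Big)\Big]. \tag{6}$$

*Proof:* The case $n=0$ is clear. Fix $n\ge1$ and let $\mu\le\min(1,1/\lambda)$. For $k\le n$, define
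$$x_k=\hat\theta_k-\theta_n,\qquad \delta_k=\theta_k-\theta_n,\qquad a_k=E|x_k|^2 .$$
Both $x_k$ and $\delta_k$ are $\mathcal F_k$-measurable. Moreover, $|\delta_k|\le C$, $a_0\le C$, and $a_n=E|\tilde\theta_n|^2$. By (1) and (3),
$$x_{k+1}-x_k=\mu\xi_k+\mu A_k(\delta_k-x_k). \tag{7}$$
Thus (A3) gives
$$E|x_{k+1}-x_k|^2\le C\mu^2(1+a_k), \tag{8}$$
and in particular every $a_k$ is finite.

Since $A_k$ is positive semidefinite, $2x'A_k(\delta-x)\le\delta'A_k\delta-x'A_kx$. Put $G(x)=(2x,\,xx')$, so that $\langle\zeta_k,G(x)\rangle=2\xi_k'x+x'(B-A_k)x$. Expanding $|x_{k+1}|^2$ by (7), and using (8) and $x'Bx\ge\lambda|x|^2$, we get
$$a_{k+1}\le(1-\lambda\mu)a_k+\mu E\langle\zeta_k,G(x_k)\rangle+C\mu E|\delta_k|^2+C\mu^2(1+a_k). \tag{9}$$

We sum this over $0\le k<n$ with weights $c_k=\rho^{\,n-1-k}$, where $\rho=1-\lambda\mu/2\ge1/2$. To treat the correlation term, note that
$$|G(y)-G(x)|\le(2+2|x|+|y-x|)\,|y-x|,\qquad |G(x)|\le1+2|x|^2.$$
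By (8) and the Cauchy–Schwarz inequality, $E|G(x_{k+1})-\rho G(x_k)|\le C\mu(1+a_k)$. Apply Lemma 2 to $f_k=c_kG(x_k)$; the required integrability follows from (A3). Since $f_{k+1}-f_k=(c_k/\rho)[G(x_{k+1})-\rho G(x_k)]$ and $E|f_0|\le C\rho^n$, the result is
$$\sum_{k<n}c_kE\langle\zeta_k,G(x_k)\rangle\le C\rho^n+C\mu\sum_{k<n}c_k(1+a_k). \tag{10}$$

The sum $\sum_{k<n}c_k(a_{k+1}-\rho a_k)$ telescopes to $a_n-\rho^na_0$. Therefore (9) and (10) give
$$a_n\le C\rho^n+\sum_{k<n}c_k\Big[\Big(C\mu^2-\frac{\lambda\mu}2\Big)a_k+C\mu^2+C\mu E|\delta_k|^2\Big].$$
For small $\mu$, the coefficient of $a_k$ is negative, and we discard these terms. By (2), $E|\delta_k|^2\le C\min(1,\varepsilon(n-k))$. Finally,
$$\sum_{k<n}c_k\le\frac2{\lambda\mu},\qquad \sum_{k<n}c_k(n-k)\le\frac4{(\lambda\mu)^2},\qquad \rho^n\le e^{-\lambda\mu n/2},$$
and (6) follows. ∎

*Corollary 4:* Under (A1)–(A3) and for $\mu\le\mu_0$, we have $E|\tilde\theta_n|^2\le C(\mu+\varepsilon/\mu)$ whenever $n\ge n_\mu:=\frac{2}{\lambda\mu}\log\frac1\mu$. If $\varepsilon=O(\mu^2)$, this bound is $O(\mu)$.

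## IV. MEAN ODE AND DIFFUSION APPROXIMATION

In this section $\mu\to0$, possibly along a sequence. Choose any nonrandom starting times $N=N_\mu\ge0$, and set $k(t)=N+\lfloor t/\mu\rfloor$. The symbol $\Rightarrow$ denotes weak convergence, in the Skorohod space $D[0,\infty)$ for processes. For a fixed horizon $T$, write $\|v\|=\sup_{t\le T}|v(t)|$.

We use the continuous mapping theorem, together with the fact that Skorohod convergence to a continuous path is locally uniform convergence [14]. In particular, if $v^\mu\Rightarrow v$ with $v$ continuous, then $\|v^\mu\|$ is bounded in probability. Also, the modulus of continuity $\omega^\mu(h)$ of $v^\mu$ on $[0,T]$ tends to zero in probability as first $\mu\to0$ and then $h\to0$.

### A. Comparison With the Averaged Equation

Expand the square of $\sum_{k=m}^n\zeta_k$ and apply Lemma 2 with $f_k=\sum_{j=m}^{k-1}\zeta_j$. Under (A2), this gives
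$$E\Big|\sum_{k=m}^n\zeta_k\Big|^2\le\sum_{k=m}^n\big(E|\zeta_k|^2+2KE|\zeta_k|\big)\le C(n-m+1). \tag{11}$$

*Lemma 5:* Assume (A2). Let $g^\mu(t)$ be a coordinate of $\zeta_{k(t)}$, and let the real processes $v^\mu$ converge weakly to a continuous process. Then, for every $T$,
$$\sup_{t\le T}\Big|\int_0^tg^\mu v^\mu\,ds\Big|\to0\quad\text{in probability.}$$

*Proof:* Divide $[0,T]$ into equal intervals $I_j$ of length $h$. Let $L^2=\int_0^T(g^\mu)^2ds$, so that $EL^2\le KT$. On each $I_j$ contained in $[0,t]$, replace $v^\mu$ by its value at the left endpoint. Bound the resulting error and the last incomplete interval by the Cauchy–Schwarz inequality. The supremum is then at most
$$\|v^\mu\|\sum_j\Big|\int_{I_j}g^\mu ds\Big|+L\big(\sqrt T\,\omega^\mu(h)+\sqrt h\,\|v^\mu\|\big).$$
By (11), each integral here has second moment at most $C(\mu h+\mu^2)$, where $\mu^2$ accounts for the fractional steps at its ends. Let $\mu\to0$ and then $h\to0$. ∎

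*Lemma 6:* Assume (A1), (A2), and $\varepsilon=o(\mu)$. For arbitrary scale factors $\gamma_\mu>0$, put
$$z^\mu(t)=\gamma_\mu\tilde\theta_{k(t)},\qquad W^\mu(t)=\gamma_\mu\,\mu\sum_{k=N}^{k(t)-1}\xi_k .$$
If $(z^\mu(0),W^\mu)\Rightarrow(z_0,W)$ with $W$ continuous, then $z^\mu\Rightarrow z$, where
$$z(t)=z_0-\int_0^tBz(s)\,ds+W(t). \tag{12}$$

*Proof:* The solution of (12) is
$$z(t)=e^{-Bt}z_0+W(t)-\int_0^tBe^{-B(t-s)}W(s)\,ds,$$
which depends continuously on $(z_0,W)$ under locally uniform convergence. Hence the solution $v^\mu$ of (12) with data $(z^\mu(0),W^\mu)$ satisfies $v^\mu\Rightarrow z$. It remains to show that $\|z^\mu-v^\mu\|\to0$ in probability for each $T$.

By (2), the chain is constant from time $N$ to time $k(T)$ with probability at least $1-qT\varepsilon/\mu$, which tends to one. Write $A^\mu(s)=A_{k(s)}$ and $\tau=\mu\lfloor t/\mu\rfloor$. On this event, (3) reads
$$z^\mu(t)=z^\mu(0)-\int_0^\tau A^\mu z^\mu\,ds+W^\mu(t),\qquad t\le T.$$
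Subtracting the equation for $v^\mu$ cancels $W^\mu$ and leaves
$$z^\mu(t)-v^\mu(t)=-\int_0^\tau A^\mu(z^\mu-v^\mu)\,ds+R^\mu(t),$$
where
$$R^\mu(t)=\int_0^\tau(B-A^\mu)v^\mu\,ds+\int_\tau^tBv^\mu\,ds.$$
Lemma 5, applied coordinatewise, and the bound $t-\tau\le\mu$ show that $\|R^\mu\|\to0$ in probability. By Gronwall's inequality,
$$\|z^\mu-v^\mu\|\le\|R^\mu\|\exp\int_0^T|A^\mu|\,ds$$
on the same event. The exponent has bounded expectation by (4), so it is bounded in probability. ∎

### B. Mean ODE

*Theorem 7:* Assume (A1), (A2), $\varepsilon=o(\mu)$, and $\tilde\theta_N\Rightarrow z_0$. Then $\tilde\theta_{k(\cdot)}\Rightarrow z$, where $\dot z=-Bz$ and $z(0)=z_0$.

*Proof:* Take $\gamma_\mu=1$ in Lemma 6. Lemma 5 with $v^\mu\equiv1$ gives $W^\mu\Rightarrow0$. ∎

### C. Diffusion Limit

Now take $\gamma_\mu=\mu^{-1/2}$ and write $u^\mu(t)=\tilde\theta_{k(t)}/\sqrt\mu$. As in [1], a functional central limit theorem for the noise is a hypothesis.

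**(A4)** The process $W^\mu(t)=\sqrt\mu\sum_{k=N}^{k(t)-1}\xi_k$ converges weakly to a Brownian motion with covariance $\Sigma t$, where $\Sigma$ is positive definite.

*Theorem 8:* Assume (A1), (A2), (A4), $\varepsilon=o(\mu)$, and $u^\mu(0)\Rightarrow u_0$. Then $u^\mu\Rightarrow u$, where
$$du=-Bu\,dt+\Sigma^{1/2}dw,\qquad u(0)=u_0, \tag{13}$$
and $w$ is a standard Brownian motion independent of $u_0$.

*Proof:* The pairs $(u^\mu(0),W^\mu)$ are tight because both marginals converge. We show that $u_0$ and $W$ are independent in every subsequential limit $(u_0,W)$. This determines the joint limit, and Lemma 6 then gives (13).

Let $s_1,\dots,s_p\le s<t$, and let $H$ be continuous with $|H|\le1$. Conditioning on $\mathcal F_{k(s)}$ and using (4),
$$\Big|E\Big[H\big(u^\mu(0),W^\mu(s_1),\dots,W^\mu(s_p)\big)\big(W^\mu(t)-W^\mu(s)\big)\Big]\Big|\le K\sqrt\mu .$$
The increments have bounded second moments by (11), so the expectation passes to the limit. Thus $w=\Sigma^{-1/2}W$ is a martingale for the filtration $\sigma(u_0,W(s):s\le t)$. By (A4), it is continuous and has quadratic variation $tI$.

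Lévy's theorem states that a continuous martingale starting at zero with this quadratic variation is a standard Brownian motion independent of the initial $\sigma$-algebra [15, Theorem 3.3.16]. Hence $W$ is independent of $u_0$. ∎

*Remark 9:* For stationary signals, (A4) does not depend on the choice of $N$. For nonstationary signals, it must refer to the window being observed. Indeed, if $\mu N_\mu\to\infty$, independent noise can be switched off on a sparse sequence of these windows without changing the limit of the sums started at time zero.

*Corollary 10:* Assume (A1)–(A3) and $\varepsilon=O(\mu^2)$. Assume also that (A4) holds, with the same $\Sigma$, for every choice of starting times. If $\mu(m_\mu-n_\mu)\to\infty$, then
$$\tilde\theta_{m_\mu}/\sqrt\mu\Rightarrow\mathcal N(0,S),\qquad S=\int_0^\infty e^{-Bt}\Sigma e^{-Bt}\,dt.$$

*Proof:* These variables are tight by Corollary 4. Let $\nu$ be a subsequential limit law. Fix $T$ and take $N=m_\mu-\lfloor T/\mu\rfloor$, which exceeds $n_\mu$ for small $\mu$. Along a further subsequence, $u^\mu(0)\Rightarrow u_0$ with $E|u_0|^2\le C$, where $C$ does not depend on $T$. By Theorem 8, $\nu$ is the law of
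$$e^{-BT}u_0+\int_0^Te^{-B(T-t)}\Sigma^{1/2}dw(t).$$
As $T\to\infty$, the first term tends to zero in mean square and the second converges in law to $\mathcal N(0,S)$. ∎

## V. EXAMPLES

*Example 11 (A Slow Hidden Markov Model):* Let $r=1$ and $\varphi_n\equiv1$. Let the $e_n$ be independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$, and independent of the chain and of $\hat\theta_0$. Then (A2) and (A3) hold with $B=1$, and Donsker's theorem gives (A4) with $\Sigma=\sigma^2$.

By Corollary 4 and Chebyshev's inequality, the state nearest to $\hat\theta_n$ differs from $\theta_n$ with probability $O(\mu+\varepsilon/\mu)$ for $n\ge n_\mu$. If $\varepsilon=O(\mu^2)$, Corollary 10 applies with $S=\sigma^2/2$.

*Example 12 (Unconditional Moments Do Not Suffice):* Let $r=1$, $\theta_n\equiv0$, and $\hat\theta_0=1$. Let $P(Z=j)=2^{-j}$ for $j\ge1$. Given $Z$, let the $\varphi_n$ be independent, equal to $\pm\sqrt Z$ with probability $1/(2Z)$ each and to zero otherwise. Let the $e_n$ be independent fair signs, independent of everything else.

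Then $\varphi_n$, $e_n$, $\varphi_ne_n$, and $\varphi_n^2-1$ are stationary martingale differences with finite moments of every order. In particular, (A2) holds with $B=1$. However, $E(\varphi_n^4\mid Z)=Z$, so
$$E(\tilde\theta_{n+1}^2\mid Z)=(1-2\mu+\mu^2Z)\,E(\tilde\theta_n^2\mid Z)+\mu^2 .$$
For every $\mu>0$, the event $Z>2/\mu$ has positive probability. Therefore $E\tilde\theta_n^2\to\infty$, and (A3) cannot be replaced in Theorem 3 by unconditional moment bounds of any order. A different instability example, for Markovian coefficients, appears in [16].

## VI. FURTHER REMARKS AND EXTENSIONS

*1) Non-Markovian Parameters:* The proofs use only that the parameter is bounded, is independent of the signals, and satisfies (2). All the theorems therefore hold for any such process. This includes finite-state semi-Markov parameters whose probability of jumping at each step is uniformly $O(\varepsilon)$, a case of the extension proposed in [1, Sec. VI].

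*2) The Two Rate Conditions:* Theorem 8 needs only $\varepsilon=o(\mu)$, because it suffices that a jump be unlikely within one window of length $T/\mu$. The stronger condition $\varepsilon=O(\mu^2)$ is used only to bound the second moment of the scaled error at the start of that window.
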